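# An admissible and spatially adaptive Bayesian method for estimating a response function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose independent Bernoulli responses are observed at $n$ fixed levels of a factor. Brown and Meeden (2012) proved that a certain mixture of step functions is admissible for estimating the response function at any finite set of points. Their estimator can, however, be inconsistent for a Lipschitz function. We give another mixture of step functions, computable in $O(n)$ operations, which is admissible at every finite set of points over the class of all continuous response functions. It also satisfies risk bounds for every $n$, every design and every response function. The benchmark is the usual bias and variance bound for a moving average whose width is chosen ideally at each design point. The total risk is at most a constant times the total benchmark. Over any $r\le n/\log(en)$ design points the average ratio of risk to benchmark is at most a constant times $\log(en/r)$, and no estimator has a smaller order in the worst case.

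*AMS subject classifications:* Primary 62C10, 62C15; secondary 62G08.

*Keywords and phrases:* admissibility, binary regression, nonparametric Bayes, oracle inequality, spatial adaptation.

**Contents**

1. Introduction
2. Notation and a description of the estimator
3. Some bounds for the binomial problem
4. Admissibility and risk for the regression problem
5. Some examples
6. Final remarks

## 1. Introduction

A binary response is recorded at each of $n$ levels of a factor, and the chance of a success is an unknown function $\theta$ of the level. Mixtures of step functions give natural Bayesian estimators of $\theta$. Coram and Lalley (2006) proved consistency for a family of them. Brown and Meeden (2012) averaged sample proportions over partitions of the design into $k+1$ intervals of at least $m$ points each. Using the stepwise Bayes method of Johnson (1971) and Brown (1981), they showed that the result is admissible for $(\theta(t_1),\ldots,\theta(t_r))$ under summed squared error, whichever points are chosen. Their theorem does not bound the risk, and we shall see that this risk need not tend to zero. Our aim is one estimator which is admissible for every such set of points and whose risk there is provably small.

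What can be hoped for is known from Gaussian models. Adapting to unknown smoothness costs a logarithmic factor at a single point (Lepski (1990), Brown and Low (1996)), but only a constant under integrated loss. Lepski, Mammen and Spokoiny (1997) mimic an ideal local bandwidth. The block thresholding rules of Cai (1999) and Cai and Low (2005) attain the pointwise and integrated rates together, with no claim of admissibility. Among Bayes procedures, Hoffmann, Rousseau and Schmidt-Hieber (2015) and Gao and Zhou (2016) obtain exact global rates. Arbel, Gayraud and Rousseau (2013) show that a nearly optimal global prior can lose a power of $n$ at a point. Closest to the present work are Castillo and Ročková (2021) and Ročková and Rousseau (2024). They study tree and partition priors for Gaussian data and prove uniform and locally adaptive contraction over Hölder classes, at rates which carry a logarithmic factor at every point.

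Here we construct a single prior whose posterior mean pays the logarithm at one design point, pays only a constant over the whole design, and pays the factor $\log(en/r)$ on average over any $r\le n/\log(en)$ design points. We also show that this factor cannot be reduced in order. The bounds hold in finite samples and assume nothing about the design or about $\theta$, which may jump and may take the values 0 and 1. To our knowledge the pointwise and integrated rates have not previously been obtained together for an admissible estimator in binary regression, and the bound for $r$ points is new. Unlike several of the papers above, we treat neither smoothness beyond Lipschitz nor the supremum norm.

Section 2 defines the estimator. Section 3 collects facts about a single interval of the design. Section 4 assembles them into the main result, Theorem 4.5, and the lower bound, Theorem 4.6. Section 5 works out some rates and makes the comparison with the estimator of Brown and Meeden. Section 6 closes with a few comments.

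## 2. Notation and a description of the estimator

Let $0\le x_1<\cdots<x_n\le1$ and $\theta:[0,1]\to[0,1]$. We observe independent Bernoulli variables $Y_i$ with means $\theta_i=\theta(x_i)$. For a set $I$ of indices, $Y_I$ is the corresponding part of the data, and $\bar Y_I$ and $\bar\theta_I$ are averages over $I$. Put

$$L_I(p)=\prod_{i\in I}p^{y_i}(1-p)^{1-y_i},\qquad v(p)=p(1-p).$$

For integers $1\le h\le n$ let

$$\omega_i(h)=\max_{|i'-i|<h}|\theta_{i'}-\theta_i|,\qquad R_i^*=\min_{1\le h\le n}\Big\{\omega_i(h)^2+\frac1h\Big\}.$$

The average of the $Y_{i'}$ with $|i'-i|<h$ has squared bias at most $\omega_i(h)^2$ and variance at most $1/(4h)$. So, up to a constant, $R_i^*$ is the best such bound available to someone who uses $\theta$ to choose a separate width at each point. It will be our benchmark.

We halve the design repeatedly. The set $\{1,\ldots,n\}$ is a **cell**, called the root. A cell with $\ell\ge2$ members has two children, which are again cells: its first $\lfloor\ell/2\rfloor$ members and its last $\lceil \ell/2\rceil$. A child holds between one third and two thirds of its parent. If $I$ lies $j$ generations below $J$, then $|I|$ is $2^{-j}|J|$ rounded up or down, and $2^{-j}|J|>1/2$. Hence

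$$2^{-j-1}|J|\le|I|\le2^{1-j}|J|. \tag{2.1}$$

The root is generation 0, and there are at most $2+\log_2n$ generations.

Probabilities will be compared on the variance stabilizing scale,

$$d(p,q)=|\arcsin\sqrt p-\arcsin\sqrt q|,\qquad d_I(p,q)=|I|^{1/2}d(p,q).$$

With $M_I=\lceil4|I|^{1/2}\rceil$, the possible heights for the cell $I$ are

$$G_I=\Big\{\sin^2\frac{(2b-1)\pi}{4M_I}:\ b=1,\ldots,M_I\Big\}.$$

For $q\in[0,1]$ let $Q_I(q,\cdot)$ be the distribution on $G_I$ with

$$Q_I(q,p)\propto\exp\{-d_I(p,q)\}.$$

For the root we instead take $Q_I(q,\cdot)$ to be uniform on $G_I$, whatever $q$ is.

Fix $0<\rho<1/4$, for instance $\rho=1/5$. The prior is generated from the top down.

- The root is **reached** and is given a height from its uniform distribution.
- A reached cell $I$ with at least two members is **split** with probability $\rho$, independently of everything drawn so far. Its children $K$ are then reached and receive independent heights $H_K$ from $Q_K(H_I,\cdot)$.
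- A reached cell which is not split is **terminal**.

The terminal cells partition the design. Let $f_i$ be the height of the terminal cell containing $i$. As in Brown and Meeden (2012), we form a continuous function $f$ by setting $f(x_i)=f_i$, interpolating linearly, and keeping $f$ constant outside $[x_1,x_n]$.

The branching prior is a version of that of Chipman, George and McCulloch (1998). Centering a child's height on its parent's is due to Chipman, George and McCulloch (2000). The features we need are that $\rho$ does not depend on the generation, and that each increment has exponential tails on the scale of one standard error.

Write $\Pi(\cdot\mid y)$ for the posterior distribution of the splits and heights. The estimator is $\delta_\rho(t)=E(f(t)\mid y)$. At a design point,

$$\delta_\rho(x_i)=\sum_{I\ni i}\Pi(I\text{ terminal}\mid y)\,E(H_I\mid I\text{ terminal},y). \tag{2.2}$$

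Lemma 3.1 will show that the last factor is within a constant times $|I|^{-1/2}$ of $\bar y_I$. Thus $\delta_\rho$ remains close to an average of sample proportions over partitions.

Let $Z_I(p)$ be the prior probability of $y_I$ given that $I$ is reached with height $p$. For a singleton $Z_I=L_I$. Otherwise

$$Z_I(p)=(1-\rho)L_I(p)+\rho\prod_{K\text{ child of }I}\ \sum_{p'\in G_K}Q_K(p,p')Z_K(p'). \tag{2.3}$$

Since the likelihood factors, the posterior can also be generated from the top down. A reached cell whose parent has height $q$ receives height $p$ with probability proportional to $Q_I(q,p)Z_I(p)$. If it is not a singleton, it is then terminal with probability $(1-\rho)L_I(p)/Z_I(p)$.

One upward and one downward pass therefore give (2.2), as for the hidden Markov trees of Crouse, Nowak and Baraniuk (1998). All sums against the kernel $e^{-d_K(p,p')}$ between two ordered grids can be found by one sweep in each direction. By (2.1), $\sum_IM_I=O(n)$. So the whole vector (2.2) takes $O(n)$ arithmetic operations and evaluations of elementary functions.

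From now on $c$ and $C$ are positive constants which may change from line to line. They may depend on $\rho$ and on auxiliary numbers fixed during a proof. They never depend on $n$, the design, $\theta$, the data or the cells involved.

## 3. Some bounds for the binomial problem

We begin with three properties of $d$. Let $p=\sin^2\alpha$ and $q=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$, and write $d=|\alpha-\beta|$. Then $|p-q|=\sin d\,\sin(\alpha+\beta)$ and

$$\max\{\sin d,\tfrac12\sin2\beta\}\le\sin(\alpha+\beta)\le\sin2\beta+d.$$

Since $\sin2\beta=2\sqrt{v(q)}$, we get $|p-q|\le d$ and

$$c\{v(q)d^2+d^4\}\le(p-q)^2\le C\{v(q)d^2+d^4\}. \tag{3.1}$$

Next, $\cos d=\sqrt{pq}+\sqrt{(1-p)(1-q)}$ is concave in $p$, and $4d^2/\pi^2\le1-\cos d\le d^2/2$. So for any probabilities $p_i$, $i\in I$, with average $\bar p_I$,

$$d_I(\bar p_I,q)\le2\Big\{\sum_{i\in I}d(p_i,q)^2\Big\}^{1/2}. \tag{3.2}$$

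Third, by Jensen's inequality the Kullback–Leibler divergence between Bernoulli laws satisfies $\mathrm{KL}(p,q)\ge-2\log\cos d\ge d^2$. Theorem 1 of Hoeffding (1963) says that the mean of $\ell$ independent variables in $[0,1]$, with expectation $\mu$, is at least $z\ge\mu$ with probability at most $e^{-\ell\,\mathrm{KL}(z,\mu)}$. Applying it to both tails gives, for every $\theta$,

$$P_\theta\{d_I(\bar Y_I,\bar\theta_I)\ge u\}\le2e^{-u^2},\qquad u\ge0. \tag{3.3}$$

We turn to the grid. Let $[q]_I$ be a point of $G_I$ nearest to $q$ in the metric $d$. Distinct grid points are at least $\pi/10$ apart in $d_I$. For $q\in[0,1]$, $g\in G_I$ and $b>0$ we have

$$d_I(q,[q]_I)\le1,\qquad v(g)\ge\frac1{100|I|},\qquad\sum_{p\in G_I}e^{-b\,d_I(p,q)}\le C_b. \tag{3.4}$$

It follows that for $p,g\in G_I$ and $I$ other than the root,

$$c\,e^{-d_I(p,q)}\le Q_I(q,p)\le C\,e^{-d_I(p,q)},\qquad Q_I(q,p)\le e^{d_I(p,g)}Q_I(q,g). \tag{3.5}$$

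The last inequality holds for the root too. Finally, if $g\in G_I$ and $p\in[0,1]$ satisfy $d_I(p,g)\le2$, then (3.1) and (3.4) give

$$(p-g)^2\le C\,v(g)/|I|\quad\text{and}\quad|p-g|\le C\,v(g). \tag{3.6}$$

The first lemma says that the height of a terminal cell follows the data in that cell, whatever the height of its parent.

**Lemma 3.1.** *For every cell $I$, every $y$ and every $0<p<1$,*

$$L_I([\bar y_I]_I)\ge c\,L_I(p)\exp\{d_I(p,\bar y_I)^2\}. \tag{3.7}$$

*Moreover $E\{d_I(H_I,\bar y_I)^4\mid I\text{ terminal},y\}\le C$.*

*Proof.* Put $g=[\bar y_I]_I$. We have $\log\{L_I(\bar y_I)/L_I(p)\}=|I|\,\mathrm{KL}(\bar y_I,p)\ge d_I(p,\bar y_I)^2$. By (3.6),

$$|I|\,\mathrm{KL}(\bar y_I,g)\le|I|(\bar y_I-g)^2/v(g)\le C.$$

This proves (3.7). Now condition also on the parent's height $q$, if there is a parent. The probability that $H_I=p$ is proportional to $Q_I(q,p)L_I(p)$. Comparing with $p=g$ and using (3.5) and (3.7), it is at most $Ce^{u+1-u^2}$, where $u=d_I(p,\bar y_I)$. The moment bound follows from (3.4). □

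The second lemma lets us replace a nearly constant response function by a constant one. We write $E_g$ and $P_g$ when all the success probabilities equal $g$.

**Lemma 3.2.** *Suppose $g\in G_I$ and $d_I(\theta_i,g)\le2$ for all $i\in I$. If $X$ is a function of $Y_I$ with values in $[0,1]$ and $1/2\le s<1$, then $E_\theta X\le C_s(E_gX)^s$.*

*Proof.* The likelihood ratio is $\prod_{i\in I}(1+\xi_i)$ with $\xi_i=(\theta_i-g)(Y_i-g)/v(g)$. We have $E_g\xi_i=0$. By (3.6), $-1\le\xi_i\le C$ and $E_g\xi_i^2\le C/|I|$. With $b=1/(1-s)\ge2$, Taylor's theorem gives $E_g(1+\xi_i)^b\le1+C_s/|I|$. So the $b$th moment of the likelihood ratio is bounded. Apply Hölder's inequality and $X^{1/s}\le X$. □

## 4. Admissibility and risk for the regression problem

Think of a cell $J$ as the window over which we would like to average. The posterior can err by stopping before it reaches $J$, or by splitting far below $J$. We treat these two errors in turn and then state the theorem.

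Let $J_1,\ldots,J_r$ be disjoint cells, and let $N$ be the number of cells which contain at least one of them. If $J_j$ is not reached, then $f_i$ has a common value $f_{J_j}$ for $i\in J_j$. The error from stopping early is measured by

$$U=\sum_{j:\ J_j\text{ not reached}}d_{J_j}(f_{J_j},\bar y_{J_j})^2.$$

In the next bound an ancestor shared by several $J_j$ is counted only once. This is why the logarithm disappears when many points are estimated together.

**Lemma 4.1.** *For every $y$, $E(U^2\mid y)\le CN^2$.*

*Proof.* Let $\mathcal S$ be the set of cells which strictly contain some $J_j$. For $I\in\mathcal S$ let $N_I\ge1$ be the number of members of $\mathcal S$ contained in $I$, and put

$$X_I(p)=\sum_{j:\ J_j\subset I}d_{J_j}(p,\bar y_{J_j})^2.$$

We bound $Z_I(p)$ from below by the contribution of one configuration. Split exactly the members of $\mathcal S$ contained in $I$. This reaches $2N_I$ further cells. Of these $N_I+1$ are terminal, including every $J_j\subset I$. This pattern of splits has probability at least $e^{-CN_I}$. Give each split cell $K\ne I$ the height $[p]_K$, and each terminal cell $K$ the height $[\bar y_K]_K$.

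For each of the $2N_I$ cells $K$, the parent's height $q$ satisfies $d_K(q,p)\le1$. By (3.5), the height assigned to a split cell has conditional probability at least $c$. The height assigned to a terminal cell has conditional probability at least $ce^{-u_K}$, where $u_K=d_K(p,\bar y_K)$. By (3.7), the likelihood of that terminal cell is at least $ce^{u_K^2}L_K(p)$. Since $u^2-u\ge(u^2-1)/2$, there is a constant $C_1$ with

$$Z_I(p)\ge L_I(p)\exp\{(X_I(p)-C_1N_I)/2\}.$$

Therefore

$$\Pi(I\text{ terminal}\mid I\text{ reached},H_I=p,y)\le\exp\{-(X_I(p)-C_1N_I)/2\}.$$

Let $W_I=(X_I(H_I)-C_1N_I)_+$ if $I$ is terminal, and $W_I=0$ otherwise. The last display gives $E(W_I^2\mid y)\le\sup_{w\ge0}w^2e^{-w/2}$.

Now $U$ is the sum of $X_I(H_I)$ over the terminal members of $\mathcal S$. These are disjoint, so their $N_I$ add up to at most $N$. Hence $U\le C_1N+\sum_{I\in\mathcal S}W_I$, and Minkowski's inequality finishes the proof. □

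The second error is harder to control. Data outside $J$ may put the height of its parent anywhere, so we need a bound uniform in that height. The factor $e^{d_J(p,g)}$ in (3.5) is the price of this uniformity. We recover it by showing that, under the prior, data resembling $g$ throughout $J$ have probability of order $e^{-1.1d_J(p,g)}$ when $H_J=p$.

**Lemma 4.2.** *Let $\rho<\tau<1$. Suppose a cell $J$ contains an index $i$ with $d_J(\theta_{i'},\theta_i)\le1$ for all $i'\in J$. If $I$ lies $j$ generations below $J$, then*

$$E_\theta\,\Pi(I\text{ reached}\mid Y)\le C_\tau\tau^j.$$

*Proof.* We may assume $j\ge1$. We first fix some constants, which depend only on $\rho$ and $\tau$. Choose $\rho<\sigma<\tau$. The function $1-\rho+\rho\beta^2-\beta$ vanishes at $\beta=1$ and has negative derivative there. So there are $\beta>1$ and $\lambda>1$ with

$$1-\rho+\rho\lambda^2\beta^2\le\beta,\qquad\rho\lambda^2\beta\le\sigma. \tag{4.1}$$

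By (3.4), (3.5) and Jensen's inequality, there is $C_0>1$ such that for all $q$ and all cells $K$ other than the root,

$$\sum_pQ_K(q,p)e^{a\,d_K(p,q)}\le C_0^{\,a},\qquad0\le a\le0.9. \tag{4.2}$$

Choose an integer $\kappa\ge1$ so large that $a_0=2.2\,(2/3)^{\kappa/2}$ satisfies $a_0\le0.9$ and $C_0^{\,a_0}\le\lambda$.

*Step 1: removing the data outside $J$.* Let $g=[\theta_i]_J$ and let $A$ be the event that $I$ is reached. Let $P^p$ be the joint prior law of the splits, heights and responses inside $J$, given that $J$ is reached with height $p$. Given $y$, that $J$ is reached, and the height $q$ of its parent if there is one, the probability of $A$ is

$$\frac{\sum_pQ_J(q,p)P^p(A,Y_J=y_J)}{\sum_pQ_J(q,p)Z_J(p)}\le2\sum_{p\in G_J}e^{d_J(p,g)}\frac{P^p(A,Y_J=y_J)}{L_J(g)}.$$

Here we used (3.5) and $Z_J(g)\ge L_J(g)/2$. Let $X(y_J)$ be the minimum of 1 and the right side. It does not involve $q$, so $\Pi(A\mid y)\le X(y_J)$.

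We now introduce a test, in the manner of Schwartz (1965). Let $\mathcal K$ be the partition of $J$ formed by the cells $\kappa$ generations below it together with any singletons of earlier generations. It has at most $2^\kappa$ members. For $u>0$ let $B$ be the event that $d_K(\bar Y_K,g)\le u$ for all $K\in\mathcal K$. By (3.3),

$$E_gX\le2^{\kappa+1}e^{-u^2}+2\sum_{p\in G_J}e^{d_J(p,g)}P^p(A\cap B). \tag{4.3}$$

*Step 2: a deterministic inequality on $B$.* Give every unreached cell in $J$ the height of its parent. For a cell $K\subsetneq J$ let $\Delta_K$ be the $d_K$-distance between its height and its parent's. Put $z_K=d_K(\bar Y_K,\bar f_K)$.

For $i'\in K$, the distance $d(f_{i'},H_K)$ is at most the sum of $\Delta_{K'}|K'|^{-1/2}$ over the cells with $i'\in K'\subsetneq K$. So (3.2) and Minkowski's inequality give

$$d_K(\bar f_K,H_K)\le2\sum_{K'\subsetneq K}\Delta_{K'}.$$

For $K\in\mathcal K$ apply the triangle inequality along $p,H_K,\bar f_K,\bar Y_K,g$. On $B$ this yields

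$$d(p,g)\le\sum_{K\subseteq K'\subsetneq J}\frac{\Delta_{K'}}{|K'|^{1/2}}+\frac1{|K|^{1/2}}\Big(2\sum_{K'\subsetneq K}\Delta_{K'}+z_K+u\Big).$$

Multiply by $|K|/|J|^{1/2}$ and add over $\mathcal K$. A cell $K'$ in the first $\kappa$ generations below $J$ receives the coefficient $(|K'|/|J|)^{1/2}\le(2/3)^{1/2}$. A later cell lies inside one $K\in\mathcal K$, which is $\kappa$ generations below $J$, and receives $2(|K|/|J|)^{1/2}\le2(2/3)^{\kappa/2}$. Since $1.1(2/3)^{1/2}<0.9$, on $B$ we have

$$1.1\,d_J(p,g)\le\sum_{K\subsetneq J}a_K\Delta_K+1.1\sum_{K\in\mathcal K}z_K+Cu, \tag{4.4}$$

where $a_K=0.9$ in the first $\kappa$ generations and $a_K=a_0$ afterwards.

*Step 3: integrating.* Exponentiate (4.4) and use Markov's inequality under $P^p$. Given the splits and heights, the $z_K$ for $K\in\mathcal K$ are independent and obey (3.3). They contribute a bounded factor.

Given only the splits, integrate out the heights from the bottom up using (4.2). The first $\kappa$ generations contribute a bounded factor. Each later reached cell contributes at most $\lambda$, and unreached cells have $\Delta_K=0$. Writing $T_K$ for the number of reached cells strictly inside $K$, we obtain

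$$P^p(A\cap B)\le Ce^{Cu-1.1d_J(p,g)}E^p(1_A\lambda^{T_J}).$$

Induction on $|K|$ and the first part of (4.1) show that $E(\lambda^{T_K}\mid K\text{ reached})\le\beta$ under the prior. The event $A$ requires $j$ specified splits. Each contributes $\rho\lambda^2$, times at most $\beta$ for the child which does not contain $I$. The cell $I$ contributes at most $\beta$. Thus

$$E^p(1_A\lambda^{T_J})\le\beta(\rho\lambda^2\beta)^j\le\beta\sigma^j.$$

Substitute in (4.3), sum over $p$ by (3.4), and take $u^2=j\log(1/\sigma)$. This gives $E_gX\le C\sigma^je^{C\sqrt j}$. Finally choose $s\in[1/2,1)$ with $\sigma^s<\tau$. Since $d_J(\theta_{i'},g)\le2$ on $J$, Lemma 3.2 gives $E_\theta X\le C\tau^j$. □

Let $\mathbb E$ denote expectation when $Y$ is drawn under $\theta$ and the splits and heights are then drawn from the posterior.

**Lemma 4.3.** *Let $J$ be any cell, $i\in J$ and $\eta=\max_{i'\in J}d(\theta_{i'},\theta_i)$. Then*

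$$\mathbb E\big[1\{J\text{ reached}\}\,d(f_i,\theta_i)^4\big]\le C(\eta^2+1/|J|)^2.$$

*Proof.* Let $J'$ be the largest cell with $i\in J'\subseteq J$ and $|J'|\eta^2\le1$. If there is none, let $J'=\{i\}$. In either case Lemma 4.2 applies to $J'$, and $1/|J'|\le\max(1/|J|,3\eta^2)$.

If $J$ is reached, the terminal cell $I$ containing $i$ lies in $J$, and

$$d(f_i,\theta_i)\le d(H_I,\bar Y_I)+d(\bar Y_I,\bar\theta_I)+\eta.$$

By Lemma 3.1 the expectation in question is at most

$$C\eta^4+C\sum_{I:\ i\in I\subseteq J}|I|^{-2}E_\theta\Big[\Pi(I\text{ reached}\mid Y)\{1+d_I(\bar Y_I,\bar\theta_I)^4\}\Big].$$

For $I\supseteq J'$, bound the posterior probability by 1 and use (3.3). The sizes of these cells grow geometrically, so they contribute at most $C|J'|^{-2}$.

For the other cells choose $\tau\in(\rho,1/4)$ and $s\in(0,1)$ with $\tau^s<1/4$. Suppose $I$ is $j$ generations below $J'$. By Hölder's inequality, (3.3), Lemma 4.2 and (2.1), its term is at most $C(4\tau^s)^j|J'|^{-2}$. These terms also add up to at most $C|J'|^{-2}$. □

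We can now bound the risk $R_i=E_\theta(\delta_\rho(x_i)-\theta_i)^2$. For $i\in J$ write $\omega(i,J)=\max_{i'\in J}|\theta_{i'}-\theta_i|$.

**Lemma 4.4.** *Let $J_1,\ldots,J_r$ be disjoint cells, let $i_j\in J_j$, and let $N$ be the number of cells containing at least one $J_j$. Then*

$$\sum_{j=1}^r|J_j|R_{i_j}\le C\Big\{\sum_{j=1}^r|J_j|\,\omega(i_j,J_j)^2+N\Big\}. \tag{4.5}$$

*When $r=1$, with $J=J_1$ and $i=i_1$, we also have*

$$R_i\le C\Big\{\omega(i,J)^2+v(\theta_i)\frac N{|J|}+\frac{N^2}{|J|^2}\Big\}. \tag{4.6}$$

*Proof.* Consider one pair $(i,J)=(i_j,J_j)$. Let $\eta$ be as in Lemma 4.3 and $v=v(\theta_i)$. Then $d(f_i,\theta_i)\le D+D'$, where

$$D=1\{J\text{ not reached}\}\,d(f_i,\bar Y_J),\qquad D'=1\{J\text{ reached}\}\,d(f_i,\theta_i)+d(\bar Y_J,\theta_i).$$

Lemma 4.3 and (3.3) give $\mathbb ED'^4\le C(\eta^2+1/|J|)^2$, and hence $\mathbb ED'^2\le C(\eta^2+1/|J|)$. The left side of (3.1) gives $v\eta^2+\eta^4\le C\omega(i,J)^2$. By Jensen's inequality and the right side of (3.1),

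$$R_i\le\mathbb E(f_i-\theta_i)^2\le C\Big\{v\,\mathbb ED^2+\mathbb ED^4+\omega(i,J)^2+\frac v{|J|}+\frac1{|J|^2}\Big\}.$$

The sum of $|J|D^2$ over the $r$ pairs is $U$, and $D\le\pi/2$. Lemma 4.1 gives $\mathbb EU\le CN$, and $r\le N$, so (4.5) follows. When $r=1$ we have $D^2=U/|J|$, and Lemma 4.1 gives (4.6). □

Call a nonnegative loss $\ell(p,a)$ **strictly proper** if, for every distribution of $p$ with finite support in $(0,1)$, the expected loss has a finite minimum attained only when $a$ is the mean of $p$. Squared error and Kullback–Leibler loss are examples; see Savage (1971).

**Theorem 4.5.** *Let $0<\rho<1/4$. There is a constant $C$, depending only on $\rho$, such that the following hold for every $n$ and every design.*

*(i) Let $t_1,\ldots,t_r\in[0,1]$, and let the loss be a sum of strictly proper losses at these points. Then $(\delta_\rho(t_1),\ldots,\delta_\rho(t_r))$ is admissible over any class of response functions containing the support of the prior. In particular it is admissible over the class of all continuous response functions.*

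*(ii) For every $\theta$,*

$$\sum_{i=1}^nR_i\le C\sum_{i=1}^nR_i^*.$$

*(iii) For every $\theta$ and every set $T$ of $r\ge1$ indices,*

$$\frac1r\sum_{i\in T}\frac{R_i}{R_i^*}\le C\Big\{\log\frac{en}r+\log\log(en)\Big\}.$$

*The right side is at most $2C\log(en/r)$ when $r\le n/\log(en)$.*

*(iv) For every $\theta$, every $i$ and every integer $1\le h\le n$,*

$$R_i\le C\Big\{\omega_i(h)^2+\theta_i(1-\theta_i)\frac{\log(en/h)}h+\frac{\log^2(en/h)}{h^2}\Big\}.$$

*Proof.* Part (i) is the usual argument for a unique Bayes rule. The prior has finite support, made up of continuous functions with values in $(0,1)$. So every $y$ has positive marginal probability, the Bayes risk is finite, and the stated vector is the only Bayes action at each $y$. A dominating estimator would also be Bayes and hence would coincide with it.

For (ii) and (iii), call a cell $J$ **rough** if

$$|J|\max_{i,i'\in J}(\theta_i-\theta_{i'})^2>1.$$

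The parent of a rough cell is rough, and no singleton is. So the maximal cells which are not rough form a partition $\mathcal P$, and there are $|\mathcal P|-1$ rough cells. We claim that

$$R_i^*\ge\frac1{12|J|}\qquad\text{for }i\in J\in\mathcal P. \tag{4.7}$$

This is clear if $J$ is the root. Otherwise, a width $h<3|J|$ has $1/h>1/(3|J|)$. A width $h\ge3|J|$ gives a window covering the rough parent of $J$, so that $4\omega_i(h)^2>1/(3|J|)$. This proves the claim.

Apply (4.5) to the members of $\mathcal P$, choosing in each an index of largest risk. Here $N=2|\mathcal P|-1$. Together with (4.7) this gives

$$\sum_iR_i\le C|\mathcal P|\le12C\sum_iR_i^*, \tag{4.8}$$

which is (ii).

For (iii), let $T_a$ be the set of indices in $T$ whose member of $\mathcal P$ belongs to generation $a$, and let $r_a=|T_a|$. Cells of that generation have at most $h_a$ members, where $h_a\le2n/2^a$. We can therefore divide $T_a$ into $h_a$ classes, some possibly empty, each with at most one index in any such cell.

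Take a class of $s\ge1$ indices, so that $s\le2^a$. For the corresponding members of $\mathcal P$,

$$N\le\sum_{b=0}^a\min(2^b,s)\le Cs\log(e2^a/s).$$

By (4.5) and (4.7), the sum of $R_i/R_i^*$ over the class is at most $Cs\log(e2^a/s)$. This function of $s$, set to 0 at 0, is concave. Adding over the classes gives

$$\sum_{i\in T_a}R_i/R_i^*\le Cr_a\log(e2^ah_a/r_a)\le Cr_a\log(2en/r_a).$$

Using concavity again to add over the generations, we get the bound $Cr\log\{2en(2+\log_2n)/r\}$. This implies (iii).

For (iv), let $J$ be the largest cell which contains $i$ and has at most $h$ members. Then $|J|\ge h/3$ and $\omega(i,J)\le\omega_i(h)$. By (2.1), $N\le2+\log_2(3n/h)$. Now use (4.6). □

The factor $\log(en/r)$ is not a price paid for admissibility, since every estimator incurs it. The proof uses the two point argument of Brown and Low (1996) at $r$ places.

**Theorem 4.6.** *There is a universal $c>0$ with the following property. For all $1\le r\le n$ there is a set $T$ of $r$ indices such that every estimator $\delta$ satisfies*

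$$\sup_\theta\frac1r\sum_{i\in T}\frac{E_\theta(\delta(x_i)-\theta_i)^2}{R_i^*}\ge c\log\frac{en}r,$$

*where the supremum is over continuous response functions.*

*Proof.* Put $h=\lceil\lfloor n/r\rfloor/2\rceil$ and $w=\lceil\sqrt h\rceil\le h$. Since $r(2h-1)\le n$, we can choose $T=\{i_1,\ldots,i_r\}$ so that the windows $|i-i_j|<h$ are disjoint. Define $\epsilon>0$ by $8w\epsilon^2=1+\log(h/w)$. As $h/w\le w$, we have $\epsilon^2\le1/8$.

For $b\in\{0,1\}^r$ let $\theta_i=1/2+b_j\epsilon$ when $|i-i_j|<w$, and let $\theta_i=1/2$ at all other indices. Interpolate to get a continuous function. Then $R_{i_j}^*\le1/h$ if $b_j=0$, and $R_{i_j}^*\le1/w$ if $b_j=1$.

Let $S$ be the supremum in the theorem. Averaging over $b$ and $j$ shows that there are an index $j$ and two vectors, differing only in $b_j$, whose risks $e_0$ and $e_1$ at $x_{i_j}$ satisfy $he_0+we_1\le2S$. Write $E_0$ and $E_1$ for the two expectations. The likelihood ratio has second moment at most $(1+4\epsilon^2)^{2w}\le eh/w$ under $E_0$. Two uses of the Cauchy–Schwarz inequality give

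$$\epsilon\le E_1|\delta(x_{i_j})-\tfrac12|+E_1|\delta(x_{i_j})-\tfrac12-\epsilon|\le\sqrt{\frac{eh}w\,e_0}+\sqrt{e_1}\le\sqrt{\frac{2S(e+1)}w}.$$

Hence $S\ge\{1+\log(h/w)\}/\{16(e+1)\}$. The result follows because $w\le2\sqrt h$ and $h\ge\max\{1,n/(4r)\}$. □

Theorem 4.5 does not follow from applying a complete class theorem to a known adaptive estimator. That would produce an admissible improvement for one given loss, and the improvement could increase the risk at individual points. Here one estimator serves for all choices of points at once.

## 5. Some examples

We first show why the estimator $\delta_{sb}$ of Brown and Meeden had to be changed. It averages only over those partitions, with $k+1$ intervals of at least $m$ points, which have the largest possible number of runs. A run is an interval on which $y$ is constant.

Take $x_i=i/n$ and $\theta(x)=\max(x-1/2,0)$. Let $m\ge2$ and $k\ge1$ depend on $n$ in any way subject to $k\le m$ and $km\le n/2$. This covers the choices they describe as typical. The first $km$ responses are 0, so some allowed partition has at least $k$ runs. Every partition used by $\delta_{sb}$ therefore has at most one interval which is not a run.

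On $[0.6,1]$ we have $0.1\le\theta\le0.5$. The chance of $20\log n$ or more consecutive equal responses there is at most $2n(0.9)^{20\log n}$, which tends to 0. Off that event, the runs of a partition cover at most $20(\sqrt n+1)\log n$ design points of $[0.6,1]$. For large $n$ the remaining interval must then span $[0.7,0.9]$, so that $\delta_{sb}(0.7)=\delta_{sb}(0.9)$. The true values differ by $0.2$, and so

$$\liminf_{n\to\infty}\sum_{t\in\{0.7,0.9\}}E_\theta(\delta_{sb}(t)-\theta(t))^2\ge0.02.$$

For $\delta_\rho$ the same sum is $O((\log n/n)^{2/3})$, as the next example shows.

Keep $x_i=i/n$, fix $t$, and suppose only that $|\theta(x)-\theta(t)|\le\Lambda|x-t|^\alpha$ for $x$ near $t$, where $0<\alpha\le1$. The estimate $\delta_\rho(t)$ is a convex combination of the estimates at the adjacent design points. At these, $|\theta_i-\theta(t)|\le\Lambda n^{-\alpha}$ and $\omega_i(h)\le2\Lambda(h/n)^\alpha$ once $h/n$ is small. Balancing the terms in Theorem 4.5(iv) gives

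$$E_\theta(\delta_\rho(t)-\theta(t))^2=O\big((\log n/n)^{2\alpha/(2\alpha+1)}\big),$$

the adaptive rate of Lepski (1990). If $\theta(t)$ is 0 or 1, the same inequality gives the faster rate $(\log n/n)^{2\alpha/(\alpha+1)}$. Patschkowski and Rohde (2016) found a similar gain for densities near zero.

Now let the design be arbitrary. For $\nu\ge1$ let $V^\nu$ be the supremum of $\sum_j|\theta(u_j)-\theta(u_{j-1})|^\nu$ over finite increasing sequences, and suppose $V<\infty$. We count rough cells as in Birman and Solomyak (1967). By (2.1), generation $a$ contains at most

$$\min\{2^a,(2nV^2/2^a)^{\nu/2}\}$$

of them. Summing two geometric series gives $|\mathcal P|\le1+C(nV^2)^{\nu/(\nu+2)}$. By (4.8),

$$\frac1n\sum_iR_i\le C\{V^{2\nu/(\nu+2)}n^{-2/(\nu+2)}+n^{-1}\}. \tag{5.1}$$

With $\nu=1$ this is of order $n^{-2/3}$ for all functions of bounded variation, and in particular for all monotone response functions. With $\nu=1/\alpha$ it is of order $n^{-2\alpha/(2\alpha+1)}$ for Hölder functions of order $\alpha\le1$, the familiar minimax rate for regular designs (Stone (1982)). No logarithm appears, and $\theta$ need not be bounded away from 0 and 1.

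Finally, suppose $\theta_i\ne\theta_{i+1}$ for at most $k$ indices, where $1\le k<n$. This holds throughout the parameter space of Brown and Meeden. Generation $a$ then has at most $\min(2^a,k)$ rough cells. By (4.8) the average risk is at most $Ck\log(en/k)/n$, although $\delta_\rho$ uses neither $k$ nor $m$.

## 6. Final remarks

A mixture of step functions can be admissible at every finite set of points and also come within a constant of the ideal local bandwidth benchmark in total risk. Its average ratio to that benchmark has the best possible worst case order on sets of at most $n/\log(en)$ design points. For larger sets our upper and lower bounds differ by an additive term of order $\log\log n$, and we have not determined whether that term can be removed.

The only quantity to be chosen is $\rho$, and any one value below $1/4$ serves for all sample sizes, designs and response functions. We have made no attempt to optimize the constants. Since the benchmark is based on the oscillation of $\theta$, the bounds do not improve when $\theta$ has more than one derivative.
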